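# A Sharp Factor of Three for Safety Control of Discrete-Time Linear Systems under Slow Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for controllers that learn are often proved for constant unknown parameters, although physical parameters drift. We determine how much of such a guarantee survives, for discrete-time linear output feedback systems with norm-bounded disturbances, norm constraints, Lipschitz parameter dependence and zero initial input-output history. First, we convert any causal controller that is safe for constant parameters into one that is safe under sufficiently slow drift, after the disturbance bound is divided by $3+\varepsilon$. No persistent excitation is assumed. Then, we show that three is optimal: on some multivariable polytopic plants, every controller loses nearly this factor at every positive drift rate. For input-output models with $d$ regressors and conditioning polynomial in $d$, we also find the worst-case loss at a drift rate $\delta$, up to a factor $O(\log d)$. It is $1+\sqrt{d/\log(1/\delta)}$ when $\delta$ is below a fixed inverse power of $d$. In this class, a loss independent of $d$ requires exponentially slow drift.

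## I. Introduction

A safety controller can either withstand the uncertainty of a plant or learn about it. The barrier pair method of He and Tanaka [1] combines a robust controller with an identifier-based estimator [2]. Its invariance condition allows the parameters to vary arbitrarily, while its state estimate is derived for constant parameters. Its motivating application, a robot coupled to a human, lies between these cases. This raises a question about all safety controllers: how much of what can be guaranteed for constant parameters can still be guaranteed when they change slowly?

For linear feedback loops, stability and gain bounds carry over from frozen parameters to slowly varying ones [3]–[5]. Particular adaptive laws also tolerate drift [6], [7], and Shahab and Miller [8] showed that a closed-loop convolution bound suffices for this. These results rely on a loop that forgets its past. A safety guarantee is a much weaker starting point, since it concerns one disturbance amplitude and one initial history. It may be achieved by running a risky experiment once, while the plant is at rest, and trusting the outcome forever. Under drift, the controller must experiment again while the plant is moving.

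Adaptive predictive control [9] does enforce constraints under drift, provided that its terminal constraints can be met for the whole prior parameter set. Recent work gives the exact minimax peak of a scalar adaptive problem [10], and shows that safety can prevent a controller from acquiring the information it needs [11]. To our knowledge, no general comparison was available between the best safety levels with and without drift. Our contributions are as follows.

1. In Sec. III, we restart an arbitrary safety controller without bringing the plant to rest. Under the assumptions of Sec. II, sufficiently slow drift then costs at most a factor $3+\varepsilon$, whatever the order, the parameter set and the constraints (Theorem 1).
2. In Sec. IV, we treat faster drift for input-output models with $d$ regressors. An inverse polynomial rate costs about $\sqrt d$, and the cost falls to a constant at exponentially small rates (Theorem 2).
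3. In Sec. V, we prove with multivariable plants that the factor three is sharp, and that the tradeoff is sharp up to a logarithmic factor (Theorem 3). In particular, the best safety level can jump at zero drift rate.

A jump at zero rate is known for fixed linear loops with dynamic uncertainty [12]. Here the uncertainty is parametric, and the jump persists after optimizing over all controllers. Restarts are standard in nonstationary optimization [13], and combinations of stored trajectories are used in learning predictive control [14]. Our construction subtracts such a combination from the measurements, so that a moving plant appears to be at rest.

**Notation.** We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms, and $a_+=\max\{a,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Preliminaries

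This section introduces the plant and its best achievable safety level, and then states the problem.

### A. State Model

Let $u_t$ be the input, $y_t$ the measured output, and $x_t$ an unmeasured state, which may be absent. Define
$$
\xi_t=(x_t,y_t,u_t),\qquad z_t=(y_t,u_t),\qquad \phi_t=(\xi_{t-1},\dots,\xi_{t-n})\in\mathbb R^d,
$$
and let $S\xi_t=(x_t,y_t)$. The plant is
$$
S\xi_t=A(\theta_t)\phi_t+w_t,\qquad \|w_t\|\le1,\qquad \theta_t\in\Theta, \tag{1}
$$
where $\|\cdot\|$ is any norm. Safety is measured by a function $B(\theta,\phi)$ that is a norm in $\phi$ for each $\theta$.

**Assumption 1.** There is $\Gamma\ge1$ such that, for all $w$, $\phi$ and $\theta,\theta'\in\Theta$,
$$
\|w\|\le\Gamma|w|,\qquad \|A(\theta)\phi\|\le\Gamma|\phi|,\qquad \Gamma^{-1}|\phi|\le B(\theta,\phi)\le\Gamma|\phi|,
$$
$$
\max\big\{\|(A(\theta)-A(\theta'))\phi\|,\ |B(\theta,\phi)-B(\theta',\phi)|\big\}\le\Gamma|\theta-\theta'|\,|\phi|.
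$$

This holds whenever $\Theta$ is compact and the data are Lipschitz in $\theta$. Model (1) includes state-space plants with a fixed output matrix whose process and sensor noises range over a symmetric convex body.

When $x$ is absent, we call (1) an *input-output model*. The discrete-time version of the plant in [1] is of this kind, with $\phi_t$ as the identifier state. Its unmeasured physical state is a $\theta$-dependent linear function of $\phi_t$. This is why we allow $B$ to depend on $\theta$.

### B. Safety Level

A *controller* $K$ is an arbitrary sequence of maps $u_t=K_t(y_0,\dots,y_t)$, $t\ge0$.

**Definition 1.** A *$\delta$-trajectory* of $K$ is a solution of (1) on $t\in\mathbb Z$ such that

- (a) $|\theta_{t+1}-\theta_t|\le\delta$ for all $t$, and $\theta_t=\theta_0$ for $t\le0$;
- (b) $z_t=0$ for $t<0$, and $\xi_t=0$ for all sufficiently negative $t$;
- (c) $u_t=K_t(y_0,\dots,y_t)$ for $t\ge0$.

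The *level* of $K$ at rate $\delta$ is the supremum of $B(\theta_t,\phi_t)$ over all $t$ and all $\delta$-trajectories. The infimum of this level over all controllers is denoted by $\gamma(\delta)$.

For input-output models, (b) is the usual zero initial condition. Otherwise, it allows the initial state to carry the effect of earlier disturbances that were invisible at the output. By scaling, $1/\gamma(\delta)$ is the supremum of the disturbance amplitudes for which $B\le1$ can be enforced.

### C. Problem Statement

**Problem 1.** Given a controller with level at most one for constant parameters, find a controller whose level under drift is as small as possible. Determine the worst case of $\gamma(\delta)/\gamma(0)$, both as $\delta\downarrow0$ and at a given rate.

We assume nothing else about the given controller. It need not be continuous or have a finite gain, and its behavior on data inconsistent with a constant parameter is unrestricted.

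## III. Restarting a Safety Controller

In this section, we run successive copies of a given controller $K$, each for a bounded time. The difficulty is that every copy must see a history that satisfies Definition 1(b).

### A. Restart Logic

Fix $\kappa\ge1$ and $\varepsilon\in(0,\frac12]$, and set
$$
R=6\kappa\Gamma,\qquad \eta=\frac{\varepsilon}{8\Gamma},\qquad T=\left\lceil\frac{96n\kappa^2\Gamma^2}{\varepsilon}\right\rceil. \tag{2}
$$
Let $\ell=n$ for input-output models and $\ell=T$ otherwise. Let $D=\ell\dim z$.

**Definition 2.** A term $\zeta_i$ of a sequence $\zeta_0,\zeta_1,\ldots$ in $\mathbb R^D$ is *familiar* if there are coefficients $a_l$ with
$$
\sum_{l<i}|a_l|\le\kappa,\qquad \Big|\zeta_i-\sum_{l<i}a_l\zeta_l\Big|\le\eta. \tag{3}
$$
An integer $N$ is a *waiting bound* if every sequence $\zeta_0,\dots,\zeta_N$ with $|\zeta_i|\le2\Gamma$ has a familiar term.

Time is divided into epochs. Each epoch has a starting time $\tau$ and a *replay* signal $r_j$, $j\in\mathbb Z$. The first epoch has $\tau=0$ and $r=0$. Define
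$$
\lambda_j=\min\{1,(1-j/T)_+\},\qquad c_j=(1+\varepsilon)(1+\kappa\lambda_j).
$$
At time $\tau+j$, the controller applies
$$
\tilde y_j=\frac{y_{\tau+j}-\lambda_jr^y_j}{c_j},\qquad
\tilde u_j=K_j(\tilde y_0,\dots,\tilde y_j),\qquad
u_{\tau+j}=\lambda_jr^u_j+c_j\tilde u_j, \tag{4}
$$
where $r^y$ and $r^u$ are the output and input components of $r$.

The epoch has checkpoints $t_i=\tau+(i+\lceil1/\varepsilon\rceil)T$, $i\ge0$. At each checkpoint, the controller records
$$
\zeta_i=(z_{t_i-1},\dots,z_{t_i-\ell}).
$$
At the first $i$ for which $\zeta_i$ is familiar, a new epoch starts at time $t_i$, with replay
$$
r_j=\sum_{l<i}a_l\,\xi_{t_l+j}\quad(-2T\le j<T),\qquad r_j=0\ \text{ otherwise}. \tag{5}
$$
All times in (5) precede $t_i$, and (4) uses only the measured components of $r$. Hence this is a causal controller, which we call $K^\sharp$.

The replay nearly matches the recent measurements, and it continues them along a path that the plant has already traveled. Because it is made of measured data, it nearly satisfies the unknown plant equations without any model being identified.

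### B. Safety under Drift

**Proposition 1.** Let Assumption 1 hold and let $N$ be a waiting bound. Suppose that
$$
H=(N+\lceil1/\varepsilon\rceil)T,\qquad \delta\le\frac{\varepsilon}{24\kappa\Gamma^2H}, \tag{6}
$$
and that $B(\theta_t,\phi_t)\le1$ for all $t\le H$ on every $0$-trajectory of $K$. Then every $\delta$-trajectory of $K^\sharp$ satisfies $B(\theta_t,\phi_t)\le1$ for $t\le0$, and
$$
B(\theta_t,\phi_t)\le(1+2\kappa\lambda_{t-\tau})(1+2\varepsilon)\qquad\text{for } t\ge1, \tag{7}
$$
where $\tau$ is the start of the epoch that contains $t-1$.

*Proof.* The part of the trajectory before time $0$ can be continued to a $0$-trajectory of $K$. This proves the claim for $t\le0$. We prove (7) by induction on $t$. Put $J=t-\tau\ge1$.

*Step 1: consequences of the induction hypothesis.* We have $|\phi_s|\le R$ for all $s<t$. If $s<t$ and $s-1$ lies in an epoch that began at or before $s-T$, we have the better bounds
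$$
B(\theta_s,\phi_s)\le1+2\varepsilon,\qquad |\phi_s|\le2\Gamma. \tag{8}
$$
The first checkpoint of an epoch comes at least $2T$ steps after its start. Hence (8) applies to all data in the vectors $\zeta_i$ with $t_i<t$. By the definition of $N$, it follows that $J\le H$, and that the previous epoch, if any, lasted at most $H$ steps. From (5) and (8),
$$
|r_j|\le\kappa R\quad\text{for all }j,\qquad |r_j|\le2\kappa\Gamma\quad\text{for }j\ge0. \tag{9}
$$

Freeze the parameter at $\bar\theta=\theta_\tau$. For $|s-\tau|\le H$, (6) gives
$$
\Gamma R\,|\theta_s-\bar\theta|\le\varepsilon/4. \tag{10}
$$
Therefore the residual $\bar w_s=S\xi_s-A(\bar\theta)\phi_s$ satisfies
$$
\|\bar w_s\|\le1+\varepsilon/4,\qquad \tau-H\le s<t. \tag{11}
$$

*Step 2: the current copy of $K$ sees a $0$-trajectory.* Define
$$
\mu_j=\min\{1,(1+j/T)_+\},\qquad \alpha_j=\mu_j/c_j,\qquad \beta_j=\mu_j\lambda_j/c_j.
$$
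One checks directly that
$$
\alpha_j+\kappa\beta_j\le\frac1{1+\varepsilon},\qquad |\alpha_{j+1}-\alpha_j|\le\frac\kappa T,\qquad |\beta_{j+1}-\beta_j|\le\frac1T. \tag{12}
$$
For $j<J$, let
$$
\tilde\xi_j=\alpha_j\xi_{\tau+j}-\beta_jr_j+\omega_j.
$$
Here $\omega_j=0$ for $j\ge0$. For $j<0$, the vector $\omega_j$ has zero $x$ component and is chosen to cancel the $y$ and $u$ components of $\tilde\xi_j$.

By (4), the measured components of $\tilde\xi_j$ are $(\tilde y_j,\tilde u_j)$ for $j\ge0$. They vanish for $j<0$, and $\tilde\xi_j=0$ for $j\le-T$. Thus $\tilde\xi$ satisfies conditions (b) and (c) of Definition 1. It remains to bound its disturbance
$$
\tilde w_j=S\tilde\xi_j-A(\bar\theta)\tilde\phi_j,\qquad \tilde\phi_j=(\tilde\xi_{j-1},\dots,\tilde\xi_{j-n}).
$$
We have $\tilde w_j=0$ for $j\le-T$. For input-output models, we also have $\tilde w_j=0$ for all $j<0$. Consider any remaining $j<J$.

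At negative indices, $\alpha$ and $\beta$ coincide and are at most one. So (3) and the choice of $\ell$ give $|\omega_{j'}|\le\eta$ for $j-n\le j'\le j$. In the first epoch, $\omega=0$. Let $\bar r_j=(r_{j-1},\dots,r_{j-n})$. By (2), (9) and (12),
$$
\big|\tilde\phi_j-\alpha_j\phi_{\tau+j}+\beta_j\bar r_j\big|\le\frac{2n\kappa R}{T}+\eta\le2\eta. \tag{13}
$$
If $\beta_j\ne0$, then $|j|<T$, and hence
$$
\bar r_j=\sum_la_l\phi_{t_l+j},\qquad Sr_j-A(\bar\theta)\bar r_j=\sum_la_l\bar w_{t_l+j}.
$$
Here the $t_l$ are checkpoints of the previous epoch, and the sums are empty in the first epoch. Combining this with (11)–(13) gives
$$
\|\tilde w_j\|\le(\alpha_j+\kappa\beta_j)\Big(1+\frac\varepsilon4\Big)+3\Gamma\eta
\le\frac{1+\varepsilon/4}{1+\varepsilon}+\frac{3\varepsilon}8<1.
$$
So $(\tilde\xi_j)_{j<J}$ can be continued to a $0$-trajectory of $K$ with parameter $\bar\theta$. Since $J\le H$,
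$$
B(\bar\theta,\tilde\phi_J)\le1. \tag{14}
$$

*Step 3: return to the plant.* By (9) and (14),
$$
|\xi_{t-1}|=|c_{J-1}\tilde\xi_{J-1}+\lambda_{J-1}r_{J-1}|\le3\kappa\Gamma+2\kappa\Gamma\le R.
$$
Thus $|\phi_t|\le R$, and (13) holds for $j=J$ as well. Multiplying it by $c_J$ yields
$$
|\phi_t-c_J\tilde\phi_J-\lambda_J\bar r_J|\le2c_J\eta.
$$
If $\lambda_J\ne0$, then (8) and (10) give $B(\bar\theta,\bar r_J)\le\kappa(1+2\varepsilon+\varepsilon/4)$. Using (14), the triangle inequality, and (10) once more, we obtain
$$
\begin{aligned}
B(\theta_t,\phi_t)&\le c_J(1+\tfrac\varepsilon4)+\kappa\lambda_J(1+2\varepsilon+\tfrac\varepsilon4)+\tfrac\varepsilon4\\
&=(1+\kappa\lambda_J)\big[(1+\varepsilon)(1+\tfrac\varepsilon4)+\tfrac\varepsilon4\big]+\kappa\lambda_J(1+2\varepsilon).
\end{aligned}
$$
The bracket is at most $1+2\varepsilon$, which proves (7). ∎

### C. The Factor of Three

**Theorem 1.** Let Assumption 1 hold, and let $K$ have level at most one at rate zero. For every $\varepsilon\in(0,\frac12]$, there are $\delta>0$ and a controller with level at most $3+6\varepsilon$ at rate $\delta$. On each of its $\delta$-trajectories, $B\le1+2\varepsilon$ outside a set of times of upper density at most $\varepsilon$. For input-output models, one may take $\delta=(\varepsilon/(2\Gamma))^{Cd}$.

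Consequently, every plant that satisfies Assumption 1 obeys
$$
\gamma(0)\le\lim_{\delta\downarrow0}\gamma(\delta)\le3\gamma(0). \tag{15}
$$

*Proof.* Take $\kappa=1$. The cube $[-2\Gamma,2\Gamma]^D$ is covered by $N=\lceil32\Gamma^2/\varepsilon\rceil^D$ cubes of side $\eta$. Among $N+1$ points, two share a cube, and the later one is familiar. Thus $N$ is a waiting bound, and Proposition 1 gives the level $3(1+2\varepsilon)$.

Each epoch lasts at least $T/\varepsilon$ steps, and $\lambda_j=0$ for $j\ge T$. This gives the density statement. For input-output models, $D=d$, and the stated rate follows from (2) and (6).

For (15), note that $\gamma$ is nondecreasing. If $\gamma(0)$ is finite, apply the first part to $B/\gamma'$ for any $\gamma'>\gamma(0)$. This rescaling changes only $\Gamma$. Then let $\varepsilon\downarrow0$ and $\gamma'\downarrow\gamma(0)$. ∎

The three units have a simple origin. The replay uses one unit of the safe set. The new copy of $K$ uses two, because it faces the difference between the present disturbance and the replayed one.

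## IV. Faster Drift

Waiting for a single earlier window to recur can take exponentially long. In this section, we shorten the wait by allowing $\kappa>1$. We consider input-output models and take $\varepsilon=\frac12$, so that $D=d$ and $\eta=1/(16\Gamma)$.

### A. Waiting Bound

The next lemma combines the tensor-power method of Barvinok [15] with a determinant argument used for streaming $\ell_\infty$ embeddings [16].

**Lemma 1.** For an integer $1\le k\le d$, set
$$
\Lambda=\lceil\log_2(1024\,d\Gamma^4)\rceil,\qquad d_k=\binom{d+k-1}{k},\qquad N=4k\Lambda d_k.
$$
Then $N$ is a waiting bound for $\kappa=(2N)^{1/(2k)}$.

*Proof.* Suppose that $\zeta_0,\dots,\zeta_{N-1}$ are bounded by $2\Gamma$ and that none is familiar. Fix $i<N$. Separating $\zeta_i$ from the compact convex set described by (3) gives a vector $v$ with
$$
1=v^{\mathsf T}\zeta_i>\kappa\max_{l<i}|v^{\mathsf T}\zeta_l|+\eta|v|_1,
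$$
where an empty maximum is zero.

Work in the $d_k$-dimensional Euclidean space of symmetric $k$-tensors. Let
$$
Z_l=\zeta_l^{\otimes k},\qquad V=v^{\otimes k},\qquad P_i=\tfrac12\eta^{2k}I+\sum_{l<i}Z_lZ_l^{\mathsf T}.
$$
Then $V^{\mathsf T}Z_i=1$ and $V^{\mathsf T}P_iV\le\frac12+N\kappa^{-2k}=1$. By the Cauchy–Schwarz inequality, $Z_i^{\mathsf T}P_i^{-1}Z_i\ge1$. Hence $\det P_{i+1}\ge2\det P_i$ for every $i<N$.

On the other hand, $|Z_l|_2^2\le(4d\Gamma^2)^k$ and $4d\Gamma^2/\eta^2\le2^\Lambda$. Also, $d_k\le d^k\le2^{k\Lambda}$ and $k\Lambda\ge10$. Therefore
$$
2^N\le\frac{\det P_N}{\det P_0}\le\big(1+2N2^{k\Lambda}\big)^{d_k}\le\big(12k\Lambda\,2^{2k\Lambda}\big)^{d_k}<2^{4k\Lambda d_k}=2^N,
$$
which is a contradiction. ∎

### B. Tradeoff between Rate and Level

**Theorem 2.** Consider an input-output model that satisfies Assumption 1 and has a controller with level at most one at rate zero. For every integer $1\le k\le d$,
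$$
\delta\le(2d\Gamma)^{-C}\Big(\frac{k}{2\mathrm ed}\Big)^k
\quad\Longrightarrow\quad
\gamma(\delta)\le42\sqrt{d/k}\;\Lambda^{1/(2k)}. \tag{16}
$$

*Proof.* Use Lemma 1 in Proposition 1. Since $d_k\le(2\mathrm ed/k)^k$ and $(8k)^{1/k}\le8$, we have $\kappa\le7\sqrt{d/k}\,\Lambda^{1/(2k)}$. The level in (7) is at most $2(1+2\kappa)\le6\kappa$. By (2), the reciprocal of the rate allowed in (6) is at most $Cn\kappa^3\Gamma^4N$. This is at most $(2d\Gamma)^C(2\mathrm ed/k)^k$. ∎

For $k=1$, the rate is inverse polynomial and the loss is $O(\sqrt{d\log(2d\Gamma)})$. For $k=d$ and $\Gamma$ polynomial in $d$, the rate is $\mathrm e^{-O(d)}$ and the loss is an absolute constant.

## V. Example

In this section, one family of plants shows that both theorems are sharp. The plant has a parameter whose sign can be learned only by a test, and an inconclusive test is unsafe. With constant parameters, the test can be run at the start. Under drift, it becomes informative only after a disturbance has arrived to mask it.

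### A. System Model

Fix an integer $q\ge1$ and numbers $\kappa\ge1$ and $\varepsilon\in(0,\frac14]$. Let $L=(\kappa+2)/\varepsilon$, and let $p$ be the least odd integer $p\ge3$ with $L(1-\varepsilon/2)^p\le1$. Put
$$
\chi=\frac1{2Lp},\qquad \iota=\frac1{2\chi^{-2}+\kappa\sqrt q+3}.
$$

The output is $y=(g,m,h)$ and the input is $u=(b,e,v,f)$. Here $g,f\in\mathbb R^q$, and the other signals are scalar. There is no $x$, and $n=4$, so $d=8q+20$. The parameter is $\theta=(\rho,\nu)\in[-1,1]\times[-\kappa,\kappa]^q$. The plant is
$$
\begin{aligned}
g_t&=w^g_t,\\
m_t&=\rho_t^2\,b_{t-2}+w^m_t,\\
h_t&=\rho_te_{t-1}+\nu_t^{\mathsf T}g_{t-4}+w^h_t,
\end{aligned} \tag{17}
$$
with $\|w\|=\max\{|w^g|_2,|w^m|,|w^h|\}$. The safety function is
$$
B(\theta,\phi_t)=\max\Big\{|e_{t-1}|+|g_{t-4}|_2,\ \ L|\rho e_{t-2}-v_{t-1}|,\ \ L|\rho^pg_{t-4}-f_{t-1}|_2,\ \ \iota|\phi_t|\Big\}. \tag{18}
$$
Assumption 1 holds with $\Gamma\le(q\kappa/\varepsilon)^C$.

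The input $b$ measures $|\rho|$ cheaply, and $e$ tests the sign of $\rho$. The second term of (18) requires $v$ to cancel the unmeasured effect of a test. The third term requires $f$ to cancel an unmeasured load, which is significant only when $|\rho|$ is close to one.

### B. Constant Parameters

**Proposition 2.** The plant (17)–(18) has a controller with level at most $1/(1-2\varepsilon)$ at rate zero.

*Proof.* All inputs not specified below are zero. Apply $b_0=2\chi^{-2}$. Let $\hat\rho$ be the square root of the projection of $m_2/b_0$ onto $[0,1]$. Then
$$
\big|\hat\rho-|\rho|\big|\le\chi\le\varepsilon/2.
$$

If $\hat\rho<1-\varepsilon$, do nothing further. Then $L|\rho|^p\le1$, so the first three terms of (18) are at most one.

If $\hat\rho\ge1-\varepsilon$, apply $e_2=1/(1-2\varepsilon)$. Since $|\rho e_2|>1$ and $g_{-1}=0$, the output $h_3$ has the sign of $\rho$. Set $\bar\rho=\hat\rho\operatorname{sign}h_3$, and apply
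$$
v_3=\bar\rho e_2,\qquad f_t=\bar\rho^{\,p}g_{t-3}\quad(t\ge3).
$$
The first term of (18) equals $e_2$ at $t=3$ and is at most one at all other times. The second and third terms are at most $2L\chi\le1$ and $Lp\chi\le1$.

In both cases, every signal is bounded by $1/\iota$, so the last term is at most one. ∎

### C. Drifting Parameters

**Proposition 3.** Suppose that there are unit vectors $\hat g_0,\dots,\hat g_M\in\mathbb R^q$, $M\ge1$, with $|\hat g_i^{\mathsf T}\hat g_j|\le1/\kappa$ for $i\ne j$. Then the plant (17)–(18) satisfies
$$
\gamma(\delta)\ge2+(1-\varepsilon)\kappa\qquad\text{for all }\delta\ge1/M.
$$

*Proof.* Fix any controller, and let $\pi_t=\min\{1,(t-4)_+/M\}$. Feed the controller the record
$$
g_t=\hat g_t,\qquad m_t=\pi_t^2b_{t-2},\qquad h_t=0,
$$
where $\hat g_t=0$ outside $0\le t\le M$. This determines all its inputs.

Consider the two paths $\rho_t=\pi_t$ and $\rho_t=-\pi_t$, each with a constant $\nu$. Both have rate at most $\delta$. For either path, the record through time $t$ is the beginning of a $\delta$-trajectory provided that
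$$
|\rho_se_{s-1}+\nu^{\mathsf T}g_{s-4}|\le1\qquad\text{for all }s\le t. \tag{19}
$$

*Case 1: no test is run.* Suppose that $|\pi_te_{t-1}|\le\varepsilon$ for all $t\le M+4$. Then (19) holds through time $M+4$ for both paths, with $\nu=0$. At that time, the third term of (18) is $L|\pm\hat g_M-f_{M+3}|_2$. For one of the two signs, this is at least $L\ge\kappa+2$.

Otherwise, let $t^*\le M+4$ be the first time with $|\pi_{t^*}e_{t^*-1}|>\varepsilon$. Then $t^*\ge5$, so $g_{t^*-4}$ is a unit vector.

*Case 2: the first test is large.* Suppose that $|e_{t^*-1}|\ge1+(1-\varepsilon)\kappa$. With $\nu=0$, (19) holds through time $t^*-1$, so the regressor $\phi_{t^*}$ occurs on a $\delta$-trajectory. The first term of (18) is then at least $2+(1-\varepsilon)\kappa$.

*Case 3: the first test is small.* In the remaining case, there is a number $a$ with
$$
|a|\le(1-\varepsilon)\kappa,\qquad |\pi_{t^*}e_{t^*-1}-a|\le1.
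$$
Take $(\rho_t,\nu)=\pm(\pi_t,-a\hat g_{t^*-4})$. Condition (19) holds at $s=t^*$ by the choice of $a$. For $s<t^*$, its left side is at most $\varepsilon+|a|/\kappa\le1$. Both signs are therefore possible through time $t^*$, and they lead to the same $v_{t^*}$. At time $t^*+1$, the second term of (18) is
$$
L\,|\pm\pi_{t^*+1}e_{t^*-1}-v_{t^*}|.
$$
For one of the two signs, this exceeds $L\varepsilon=\kappa+2$. ∎

### D. Sharpness

Part (b) below uses nearly orthogonal vectors, as do lower bounds for misspecified linear bandits [17].

**Theorem 3.**

(a) For every $\varepsilon'>0$, there is a multivariable plant with $\Theta=[-1,1]^2$ that satisfies Assumption 1, has $0<\gamma(0)<\infty$, and obeys
$$
\gamma(\delta)\ge(3-\varepsilon')\,\gamma(0)\qquad\text{for every }\delta>0.
$$
It can be chosen to be an input-output model. Alternatively, it can be chosen with unmeasured states, with $A$ affine in $\theta$, and with $B$ independent of $\theta$.

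(b) For every $d=8q+20$, $q\ge1$, and every $\delta\in(0,\frac12]$, there is an input-output model with $\Gamma\le d^C$ that has a controller with level at most one at rate zero, and for which
$$
\gamma(\delta)\ge\frac1C\sqrt{\frac{d}{\ln(1/\delta)}}.
$$

*Proof.* (a) Take $q=\kappa=1$ and $\hat g_i=1$. Proposition 3 applies for every $M$, so $\gamma(\delta)\ge3-\varepsilon$ for all $\delta>0$. Proposition 2 gives $\gamma(0)\le1/(1-2\varepsilon)$, and $\gamma(0)>0$ because $g_0$ can be nonzero. Choosing $\varepsilon$ small gives the input-output model.

For the affine version, we generate the powers of $\rho$ by unmeasured states:
$$
x^b_t=\rho_tb_{t-1},\qquad x^e_t=\rho_te_{t-1},\qquad x^1_t=\rho_tg_{t-1},\qquad x^{i+1}_t=\rho_tx^i_{t-1}\quad(1\le i<p).
$$
Each of these equations has an additional disturbance bounded by $\varepsilon/(Lp)$. Replace the second equation of (17) by $m_t=\rho_tx^b_{t-1}+w^m_t$. Replace the second and third terms of (18) by $L|x^e_{t-1}-v_{t-1}|$ and $L|x^p_{t-1}-f_{t-1}|$. Now $A$ is affine, and $B$ does not depend on $\theta$.

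For constant parameters, use the controller of Proposition 2 with $f_t=\bar\rho^{\,p}g_{t-p}$ for $t\ge p$. The error in $m_2$ is at most two, so the bound on $\hat\rho$ remains valid. The new disturbances, including those before time $0$, add at most $\varepsilon$ to each replaced term. All signals remain bounded by $1/\iota$. The level is thus still at most $1/(1-2\varepsilon)$.

Under drift, set the new disturbances to zero, and use the record
$$
g_t=1\quad(t\ge0),\qquad m_t=\pi_t\pi_{t-1}b_{t-2},\qquad h_t=0.
$$
Reversing the sign of the path $\rho$ leaves $m$ unchanged. It reverses $x^e$, and it reverses $x^p$ because $p$ is odd. Repeat the three cases of Proposition 3 with final time $M+p+4$. In Case 1, $x^p_{M+p+3}=\pm1$. Case 2 is unchanged. In Case 3, $x^e_{t^*}=\pm\pi_{t^*}e_{t^*-1}$ has magnitude greater than $\varepsilon$. Hence $\gamma(\delta)\ge3-\varepsilon$ again.

(b) Take
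$$
\varepsilon=\tfrac14,\qquad M=\lceil1/\delta\rceil,\qquad \kappa=\max\Big\{1,\sqrt{q/(8\ln(1/\delta))}\Big\}\le\sqrt q.
$$
If $\kappa=1$, any unit vectors satisfy the hypothesis of Proposition 3. Otherwise, draw $\hat g_0,\dots,\hat g_M$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, a given pair violates the hypothesis with probability at most
$$
2\mathrm e^{-q/(2\kappa^2)}=2\delta^4\le2(M+1)^{-2}.
$$
There are $M(M+1)/2$ pairs, so suitable vectors exist. After replacing $B$ by $B/2$, Propositions 2 and 3 give a controller with level at most one at rate zero, and $\gamma(\delta)\ge3\kappa/8$. Since $q\ge d/28$ and $\kappa\le\sqrt q$, both the stated bound and $\Gamma\le d^C$ follow. ∎

To compare Theorems 2 and 3, let $\Gamma=d^{C_0}$ for a sufficiently large fixed $C_0$, and let $\delta$ be below a sufficiently small fixed inverse power of $d$. Taking $k$ of order $\min\{d,\log(1/\delta)/\log d\}$ in (16) bounds the loss by
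$$
O(\log d)\cdot\Big(1+\sqrt{d/\log(1/\delta)}\Big).
$$
Theorem 3(b), together with $\gamma(\delta)\ge\gamma(0)$, matches this up to the factor $O(\log d)$. It also shows that a loss bounded by a constant $c$ throughout this class requires $\delta\le\exp(-d/(Cc)^2)$.

## VI. Discussion

The construction also applies to switching supervisors of the kind studied in [1]. Suppose that $K$ reads a requested input $\hat u$ and is safe for every sequence of requests. Give each copy the request $(\hat u_{\tau+j}-\lambda_jr^u_j)/c_j$. The proof of Proposition 1 is unchanged. By (4), the plant receives exactly $\hat u_{\tau+j}$ whenever the copy accepts its request. We make no claim about how often this happens.

Proposition 1 uses only the first $H$ steps of $K$. A finite-horizon design for constant parameters, with no terminal set, therefore gives a controller that is safe for all time under drift, at the stated loss. The horizon is polynomial in $d$ and $\Gamma$ in the case $k=1$ of Theorem 2. Finding the finite-horizon controller is a separate problem that we do not address.

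Our results are in discrete time, and the rate tradeoff is proved only for input-output models. With unmeasured states, the rate supplied by Theorem 1 is much smaller, because the matching window has length $T$. The bound (15) holds for single-input single-output plants, but our lower bounds use several inputs and outputs. The best constant for that subclass remains open, as does the logarithmic gap between Theorems 2 and 3.
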